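# On the accessibility of critical points by descent methods for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether, for a polynomial objective with bounded level sets, some choice of $K$-descent directions and stepsizes always leads to a $K$-critical point. The answer is negative whenever the ordering cone $K$ is *doubly curved*, as are the positive semidefinite cones of order at least three and the product of two Lorentz cones. For each such cone we construct a polynomial objective of two variables whose $K$-minimizers form a circle. From every initial point just outside the circle, the gradient method converges linearly to a $K$-minimizer for any scalarization with weight in $\operatorname{int}(K^*)$. From the same points, no monotone line-search method along $K$-descent directions converges to a $K$-critical point, and no continuous monotone path reaches one.

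For polynomial objectives of two variables, we also prove that the answer is positive when $K$ is given by one second-order cone constraint and finitely many linear inequalities. The two results settle the question, in two variables, for all symmetric cones.

*Keywords:* Vector optimization; Descent methods; Scalarization; Semidefinite order; Lorentz cone; Semialgebraic geometry

## 1. Introduction

There are two usual ways of minimizing a map $F:\mathbb R^n\to\mathbb R^m$ in the order induced by a cone $K$. One may choose a weight $w$ and minimize the scalar function $\langle w,F\rangle$, or one may insist that $F$ itself decrease at every iteration. The second approach was developed by Fliege and Svaiter [7] for the nonnegative orthant, and by Graña Drummond and Svaiter [8] for general cones.

The paper [8] contains a generic $K$-descent scheme, in which directions and stepsizes are left to the user, and a steepest descent method, which depends on a compact "gauge" generating the dual cone. Its Section 5 gives a problem on which the steepest descent method converges, although many scalarizations are unbounded. Later work has explored the freedom left by the generic scheme; see [4] for the role of the gauge and [12] for conjugate gradient directions.

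For a real-valued polynomial, convergence does not require convexity. By the Łojasiewicz inequality [11], bounded sequences of the standard line-search methods converge, as shown by Absil, Mahony and Andrews [1]. The counterexamples in [1] and in Bolte and Pauwels [3] use smooth functions which are not analytic, and they concern particular methods. In the vector case, Wang, Wang and Li [18] obtain full convergence for the orthant by assuming local quasiconvexity or a Łojasiewicz-type inequality. Whether an optimum can be reached along an improving path is also an old question in mathematical economics, studied for the componentwise order by Smale [16] and Schecter [15].

In this work we ask whether the generic scheme of [8] can *always* be steered to a $K$-critical point, when $F$ is a polynomial with bounded level sets. We allow any gauge, any metric, any stepsize rule and complete knowledge of $F$. We have not found this question in the literature.

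The answer depends on the curvature of $K$. If the boundary of $K$ bends in two independent ways along one smooth piece, there is a planar problem on which every descent method is forced to turn forever around the solution set, or else to stall away from it. On the same problem, and from the same initial points, every scalarization with an interior weight is solved at a linear rate. Thus the comparison made in [8, Section 5] can be reversed, and no better choice of descent directions restores it. On the other hand, one second-order cone constraint cannot create this obstruction in two variables. In particular, planar polynomial problems ordered by $2\times2$ semidefinite matrices always admit a convergent run, and those ordered by $3\times3$ matrices need not.

Our construction uses fast oscillations to move in an otherwise forbidden direction, an idea familiar from nonholonomic control [17]. The positive result uses two ideas from the study of gradient trajectories: the alternative between spiraling and non-oscillation on surfaces [9], and rescaled control functions [10].

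The paper is organized as follows. Section 2 fixes the terminology, and Section 3 introduces doubly curved cones. In Section 4 we construct the objective. In Section 5 we show that all descent methods fail on it, and in Section 6 that scalarization succeeds. Section 7 contains the positive result and the classification of symmetric cones. Section 8 collects some final remarks.

## 2. Basic definitions

Throughout, $K\subset\mathbb R^m$ is a closed, convex, pointed cone with nonempty interior, and $K^*=\{w\mid\langle w,y\rangle\ge0\ \ \forall y\in K\}$. We write $y\preccurlyeq_K y'$ if $y'-y\in K$, and $y\prec_K y'$ if $y'-y\in\operatorname{int}(K)$.

Let $F$ be continuously differentiable, with Jacobian $JF$. A vector $v$ is a *$K$-descent direction* at $x$ if $JF(x)v\prec_K0$. In that case $F(x+tv)\prec_KF(x)$ for all small $t>0$. A point with no such direction is *$K$-critical*. The *level set* of $x^0$ is $\{x\mid F(x)\preccurlyeq_KF(x^0)\}$.

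**Algorithm 1** (*Generic $K$-descent method* [8]). Fix $\beta\in(0,1)$ and $x^0$. As long as $x^k$ is not $K$-critical, choose a $K$-descent direction $v^k$ at $x^k$ and $t_k>0$ with
$$F(x^k+t_kv^k)\preccurlyeq_KF(x^k)+\beta t_kJF(x^k)v^k,$$
and put $x^{k+1}=x^k+t_kv^k$.

A *run* is any sequence that can be produced in this way. Our negative results apply to more general objects.

**Definition 2.1.** A *$K$-descent sequence* is a sequence $x^{k+1}=x^k+t_kv^k$ in which $t_k>0$, $v^k$ is a $K$-descent direction at $x^k$, and $F(x^{k+1})\preccurlyeq_KF(x^k)$. A *$K$-monotone path* is a continuous map $x:[0,1]\to\mathbb R^n$ with $F(x(t))\preccurlyeq_KF(x(s))$ whenever $s\le t$.

A *gauge* is a compact set $C$, with $0\notin C$, whose convex hull generates $K^*$. The *$K$-steepest descent direction* $v_x$ is the minimizer of
$$v\mapsto\max_{w\in C}\langle w,JF(x)v\rangle+\tfrac12\|v\|^2 .$$
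The *$K$-steepest descent method* [8, Algorithm 2] is Algorithm 1 with backtracking from $t=1$ and with directions that approximate $v_x$ up to a relative tolerance $\sigma\in[0,1)$. We use two facts about it.

* The map $x\mapsto v_x$ is continuous and vanishes exactly at the $K$-critical points. At all other points $v_x$ is a $K$-descent direction, and $\langle w,JF(x)v_x\rangle\le-\frac12\|v_x\|^2$ for all $w\in C$ [8, Lemma 3.3].
* Every accumulation point of a sequence generated by the method is $K$-critical [8, Theorem 4.2].

**Lemma 2.2.** *Let $x:[0,t^*)\to\mathbb R^n$, $t^*\le\infty$, be piecewise $C^1$, with $JF(x(t))\dot x(t)\prec_K0$ for all $t$ (for both one-sided derivatives at corners). Suppose that $x(t)\to x^*$ as $t\to t^*$. Then a $K$-monotone path joins $x(0)$ to $x^*$, and for every $\beta\in(0,1)$ some run of Algorithm 1 starts at $x(0)$ and converges to $x^*$.*

**Proof.** The first claim follows by reparametrization. For the second, consider a compact interval on which $x$ is $C^1$. For $s<t$ in it, put $v=(x(t)-x(s))/(t-s)$. As $t-s\to0$, the vectors
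$$JF(x(s))v\qquad\text{and}\qquad\frac{F(x(t))-F(x(s))}{t-s}-\beta JF(x(s))v$$
approach $JF(x(s))\dot x(s)$ and $(1-\beta)JF(x(s))\dot x(s)$, uniformly in $s$. These limits lie in a compact subset of $-\operatorname{int}(K)$. Hence the chords of a fine enough partition are steps of Algorithm 1. Cover $[0,t^*)$ by consecutive intervals of this kind. □

## 3. Doubly curved cones

**Definition 3.1.** The cone $K$ is *doubly curved* if there are a neighborhood $U$ of the origin in some $\mathbb R^d$, a $C^\infty$ map $p:U\to K\setminus\{0\}$ and continuous maps $w_1,w_2:U\to K^*$ such that
$$\langle w_i(u),p(u)\rangle=0\qquad(u\in U,\ i=1,2),$$
and the two bilinear forms $B_i=\langle w_i(0),p''(0)(\cdot,\cdot)\rangle$ are linearly independent.

Thus $K$ has two families of supporting hyperplanes along $p(U)$, whose second fundamental forms are not proportional. The property is invariant under linear isomorphisms. It passes from $K$ to any product $K\times K'$, by padding $p$ and $w_i$ with zeros.

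**Example 3.2.** The cone of positive semidefinite matrices of order at least three is doubly curved. With $e_1,e_2,\dots$ the canonical basis, take
$$p(u)=zz^t,\quad z=e_1+u_1e_2+u_2e_3,\qquad w_i(u)=z_iz_i^t,\quad z_i=e_{i+1}-u_ie_1 .$$
Then $\langle w_i(u),p(u)\rangle=0$ and $\langle w_i(0),p(u)\rangle=u_i^2$. The same real matrices serve for the complex, quaternionic and octonionic Hermitian cones.

**Example 3.3.** Write a Lorentz cone of dimension at least three as
$$L=\{(a,b,z)\mid a\ge0,\ b\ge0,\ ab\ge\|z\|^2\}.$$
The functional $(a,b,z)\mapsto s^2a+b-2sz_1$ belongs to $L^*$ and vanishes at $(1,s^2,se_1)\in L$. On a product of two Lorentz cones, use these data with $s=u_i$ in the $i$th factor. Again $\langle w_i(0),p(u)\rangle=u_i^2$, so the product is doubly curved.

**Lemma 3.4.** *If $K$ is doubly curved, the data in Definition 3.1 can be chosen so that:*

(i) $\langle w_i(u),p'(u)h\rangle=0$ *for all $u\in U$ and $h\in\mathbb R^d$;*

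(ii) $\langle\ell,p(u)\rangle=1$ *on $U$, for some $\ell\in K^*$;*

(iii) *there are $\bar u,\xi^1,\xi^2\in\mathbb R^d$ with*
$$B_1(\bar u,\xi^1)=1,\qquad B_2(\bar u,\xi^1)=-1,\qquad B_1(\bar u,\xi^2)=B_2(\bar u,\xi^2)=1 .$$

**Proof.** Take $U$ open. The nonnegative function $\langle w_i(u),p(\cdot)\rangle$ vanishes at $u$. This gives (i) and shows that $B_i$ is positive semidefinite.

For (ii), take $\ell\in\operatorname{int}(K^*)$ and divide $p$ by $\langle\ell,p\rangle$. By (i), this multiplies both forms by the same positive number.

Finally, two positive semidefinite forms are diagonal in a common basis. Let $\bar u$ be the sum of the vectors of that basis. The coefficients of $B_i(\bar u,\cdot)$ are then the diagonal entries of $B_i$. So these two functionals are linearly independent, and (iii) follows. □

## 4. A polynomial objective

In Sections 4–6, $K$ is doubly curved and the data of Lemma 3.4 are fixed. Choose $e\in\operatorname{int}(K)$ with $\langle w_i(0),e\rangle\le1/8$ for $i=1,2$. Fix an integer $N\ge2$, put $\nu=2N+1$, and let $P$ be the Taylor polynomial of $p$ of degree $\nu$ at the origin.

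Let $S$ be the unit circle in $\mathbb R^2$. For $x\in\mathbb R^2$, define
$$r(x)=(\|x\|^2-1)^2,\qquad \xi(x)=x_1\xi^1+\tfrac12(x_1^2-x_2^2)\xi^2,\qquad\zeta(x)=x_2\xi^1+\tfrac12x_1x_2\,\xi^2 .$$
With $r=r(x)$, our objective is the polynomial map
$$F(x)=\int_0^rP(s\bar u)\,ds+r^\nu P'(r\bar u)\xi(x)-r^{\nu+N}P''(0)(\bar u,\zeta(x))+\Big(\frac{r^{\nu+1}}{\nu+1}+\Lambda r^M\Big)e. \tag{1}$$
Let $F_0$ denote (1) with $\Lambda=0$. The integer $M\ge\nu+2$ is chosen with $4M\ge\deg F_0$, and $\Lambda>0$ will be fixed in Proposition 4.1.

On each side of $S$, and for $0<r<1/2$, we use as coordinates $r$ and the polar angle $\theta$. We have $\partial_\theta\zeta=\xi$. The functions $\xi$, $\zeta$, $\partial_\theta\xi$ are bounded, and $\partial_r\xi$, $\partial_r\zeta$ are $O(r^{-1/2})$. Since $N\ge2$, differentiation of (1) gives
$$\partial_\theta F=r^\nu P'(r\bar u)\partial_\theta\xi-r^{\nu+N}P''(0)(\bar u,\xi), \tag{2}$$
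$$\partial_rF=P(r\bar u)+P'(r\bar u)\eta_0+r^\nu\big(P''(0)(\bar u,\xi)+e\big)+\Lambda Mr^{M-1}e+O(r^{\nu+1}), \tag{3}$$
where $\eta_0=\nu r^{\nu-1}\xi+r^\nu\partial_r\xi=O(r^{\nu-1})$. The remainder is uniform in $\theta$ and does not depend on $\Lambda$.

**Proposition 4.1.** *There are $r_1\in(0,1/2)$ and $\Lambda>0$ such that:*

(i) *$F(x^+)\preccurlyeq_KF(x)$ implies $r(x^+)\le r(x)$; in particular, all level sets are bounded;*

(ii) *the $K$-critical points in $\{r\le r_1\}$ are exactly the points of $S$;*

(iii) *$F=0$ on $S$, and $0\prec_KF(x)$ for all $x\notin S$.*

**Proof.** Item (i). By Lemma 3.4(ii), $\langle\ell,P\rangle\equiv1$, so $\ell$ annihilates all derivatives of $P$. Therefore
$$\langle\ell,F\rangle=r+\Big(\frac{r^{\nu+1}}{\nu+1}+\Lambda r^M\Big)\langle\ell,e\rangle ,$$
which is a strictly increasing function of $r$.

Item (ii). Since $F$ is divisible by $r$, both $F$ and $JF$ vanish on $S$. Off $S$, consider the vector field $X=\partial_r+r^{-N}\partial_\theta$. The terms of (2) and (3) that contain $P''(0)$ cancel in $XF$, so
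$$XF=P(r\bar u)+P'(r\bar u)\eta+(r^\nu+\Lambda Mr^{M-1})e+O(r^{\nu+1}),$$
where $\eta=\eta_0+r^{\nu-N}\partial_\theta\xi=O(r^{N+1})$. As $\|\eta\|^2=O(r^{\nu+1})$, Taylor's formula gives
$$XF=p(r\bar u+\eta)+\Lambda Mr^{M-1}e+r^\nu\big(e+O(r)\big).$$
The first two terms belong to $K$. The last belongs to $\operatorname{int}(K)$ for $0<r\le r_1$, with $r_1$ independent of $\Lambda$. Hence $-X$ is a $K$-descent direction there.

Item (iii). If $0<r(x)\le r_1$, follow the integral curve of $-X$ from $x$. Along it $F$ is strictly $K$-decreasing, and $r$, hence $F$, tends to zero. So $0\prec_KF(x)$. On $\{r\ge r_1\}$ the map $F_0/r^M$ is bounded. Thus, for large $\Lambda$, the values of $F/r^M=\Lambda e+F_0/r^M$ on that set lie in a compact subset of $\operatorname{int}(K)$. □

We fix $r_1$ and $\Lambda$ as in this proof. The set of $K$-minimizers is $S$, and each of its points is an ideal minimizer: its value is below every other value of $F$.

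## 5. Convergence analysis: the doubly curved case

The descent direction just found turns around $S$ very fast. We now show that this cannot be avoided. By Lemma 3.4(iii), the values of $B_1(\bar u,\xi)$ and $B_2(\bar u,\xi)$ on $S$ are
$$q_1(\theta)=\cos\theta+\tfrac12\cos2\theta,\qquad q_2(\theta)=-\cos\theta+\tfrac12\cos2\theta .$$
They satisfy $|q_i'|\le2$ and
$$\min\{q_1(\theta),q_2(\theta)\}=\cos^2\theta-|\cos\theta|-\tfrac12\le-\tfrac12\qquad\text{for all }\theta. \tag{4}$$
Each $q_i$ has mean zero, so neither is negative all the way around the circle. This is why two supporting hyperplanes are used.

Define
$$\Theta(r)=\frac{r^{1-N}}{4(N-1)} .$$

**Lemma 5.1.** *There is $r_2\in(0,\min\{r_1,1/16\}]$ with the following property. Let $x$ and $x^+$ lie on the same side of $S$, with coordinates $(r,\theta)$ and $(r^+,\theta^+)$. Suppose that*
$$0<r\le r_2,\qquad|r-r^+|\le r^{N+1},\qquad|\theta-\theta^+|\le\tfrac1{64},\qquad F(x^+)\preccurlyeq_KF(x).$$
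*Then $r^+\le r$ and*
$$\theta-\theta^+\ \ge\ \frac{r-r^+}{2r^N}\ \ge\ \Theta(r^+)-\Theta(r). \tag{5}$$

**Proof.** Proposition 4.1(i) gives $r^+\le r$. By (4), we may choose $i$ with $q:=-q_i(\theta)\ge1/2$. Put $w=w_i(r\bar u)\in K^*$.

The functional $w$ annihilates $p(r\bar u)$ and the range of $p'(r\bar u)$. So, for $s\in[r^+,r]$,
$$\langle w,P(s\bar u)\rangle=O\big((r-s)^2+r^{\nu+1}\big)=O(r^{\nu+1}),$$
$$\langle w,P'(s\bar u)\,\cdot\,\rangle=O(r-s+r^\nu)=O(r^{N+1}).$$
Inserting these estimates in (2) and (3), we obtain
$$\langle w,\partial_\theta F(r,\vartheta)\rangle=r^{\nu+N}\big(-q_i(\vartheta)+o(1)\big),$$
$$\langle w,\partial_rF(s,\vartheta)\rangle=r^\nu\big(q_i(\vartheta)+\langle w_i(0),e\rangle+o(1)\big),$$
as $r\to0$, uniformly in $s$ and $\vartheta$.

For $\vartheta$ between $\theta^+$ and $\theta$ we have $|q_i(\vartheta)+q|\le1/32$. Take $r_2$ so small that the $o(1)$ terms are at most $1/32$ in absolute value. Integrate from $(r^+,\theta^+)$ to $(r,\theta^+)$, and then to $(r,\theta)$. For some $|\varepsilon|\le1/16$ we get
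$$0\le\langle w,F(x)-F(x^+)\rangle\le r^{\nu+N}(q+\varepsilon)(\theta-\theta^+)-r^\nu\big(q-\tfrac3{16}\big)(r-r^+).$$
Since $q\ge1/2$, we have $(q-\frac3{16})/(q+\varepsilon)\ge5/9$. This proves the first inequality in (5). The second holds as soon as $(r/r^+)^N\le2$, which is true for small $r_2$. □

**Theorem 5.2.** *Let $K$ be doubly curved, let $F$ be given by (1), and let $0<r(x^0)\le r_2$.*

(i) *No $K$-monotone path joins $x^0$ to a $K$-critical point. A $K$-monotone path from $x^0$ to a point $x\notin S$ turns around the origin through an angle of at least $\Theta(r(x))-\Theta(r(x^0))$.*

(ii) *Suppose also that $\|x^0\|>1$, and let $\{x^k\}$ be any $K$-descent sequence starting at $x^0$. Then no iterate is $K$-critical, and*
$$\|x^k\|^2-1\ge c\,(k+1)^{-1/(4N-3)}, \tag{6}$$
*where $c>0$ depends only on $N$ and $x^0$. Either $\{x^k\}$ has no $K$-critical accumulation point, or its set of accumulation points is the whole circle $S$. In particular, it does not converge to a $K$-critical point.*

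**Proof.** Item (i). The function $r$ is nonincreasing along the path. On a compact parameter interval where $r>0$, the hypotheses of Lemma 5.1 hold for consecutive points of a fine enough partition. Adding the inequalities (5) gives the estimate on the angle.

If the path ended at a $K$-critical point, that point would lie on $S$, by Proposition 4.1(ii). The angle would then be unbounded before the first time at which $r=0$. This contradicts the continuity of the path at that time.

Item (ii). We first show that the steps are necessarily short, whatever rule produces them. Let $\|x\|>1$ and $r=r(x)\le r_2$, and put $\delta=\|x\|^2-1=\sqrt r$. Let $v$ be a unit $K$-descent direction at $x$, and put $h=-\langle x,v\rangle$.

Apply Lemma 5.1 to $x$ and $x+tv$, divide by $t$, and let $t\downarrow0$. The derivative of $r$ in the direction $v$ is $-4\delta h$, and that of $\theta$ is at most $1$ in absolute value. Hence $0\le4\delta h\le2r^N$, that is,
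$$0\le h\le\tfrac12\delta^{2N-1}.$$
For every real $t$, it follows that
$$\|x+tv\|^2-1=\delta-2ht+t^2\ \ge\ \delta-h^2\ \ge\ \delta-\tfrac14\delta^{4N-2}>0. \tag{7}$$
So the entire search line misses the closed unit disc.

Now let $x^+=x+tv$, with $t>0$ and $F(x^+)\preccurlyeq_KF(x)$. Then $r^+\le r$, which by (7) forces $t\le2h$. Consequently,
$$|\theta-\theta^+|\le t\le r^{N-1/2}\le\tfrac1{64},\qquad r-r^+\le2\delta h^2\le r^{N+1}. \tag{8}$$

By induction, all iterates lie outside the disc and satisfy $0<r(x^k)\le r_2$. So none is $K$-critical, and Lemma 5.1 applies to every step. By (7), the quantity $(\|x^k\|^2-1)^{-(4N-3)}$ increases at each step by at most a constant depending on $N$. This gives (6).

If $r(x^k)$ has a positive limit, no accumulation point is $K$-critical, by Proposition 4.1(ii). If $r(x^k)\to0$, the angles $\theta_k$ of the iterates tend to $-\infty$ by (5), while $\theta_k-\theta_{k+1}\to0$ by (8). Then the accumulation points are exactly the points of $S$. □

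**Corollary 5.3.** *In the situation of Theorem 5.2(ii), for every gauge $C$ and all $\beta\in(0,1)$, $\sigma\in[0,1)$, every sequence generated by the $K$-steepest descent method has $S$ as its set of accumulation points.*

**Proof.** The sequence is infinite and bounded, and its accumulation points are $K$-critical. □

**Remark 1.** Theorem 5.2(ii) makes no assumption on how $v^k$ and $t_k$ are found. It applies to variable metric, conjugate gradient and Newton-type methods, with Armijo, Wolfe or exact searches, as long as they move along $K$-descent directions and keep $F$ nonincreasing. Since $N$ is arbitrary, the exponent in (6) can be made as small as we wish.

## 6. Scalarization and Algorithm 1

We now see that the same problem is easy for the weighting method. By the gradient method we mean the scalar steepest descent method, with Armijo backtracking from $t=1$.

**Proposition 6.1.** *There is $r_3\in(0,r_2]$ such that, for every $x^0$ with $r(x^0)\le r_3$ and every $w\in\operatorname{int}(K^*)$, the gradient method applied to $g=\langle w,F\rangle$ from $x^0$ stops at a point of $S$ or converges $R$-linearly to one.*

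**Proof.** By the proof of Proposition 4.1(iii), there is $c_0>0$ such that $\langle w,F(x)\rangle\ge c_0\|w\|$ for all $w\in K^*$ and all $x$ with $r(x)\ge r_1$. Choose $r_3$ so that $\|F\|<c_0$ on $\{r\le r_3\}$. Since $g$ decreases, the iterates remain in the compact set $A=\{r\le r_1\}$.

On $A\setminus S$ there are $K$-descent directions, so $\nabla g\ne0$ there. Near $S$, put $\delta=\|x\|^2-1$ and $\kappa=\langle w,p(0)\rangle>0$. Formula (1) gives
$$g=\kappa\delta^2+O(\delta^4),\qquad\nabla g=4\kappa\delta x+O(|\delta|^3).$$
Therefore $\|\nabla g\|^2\ge c_1g$ on $A$, for some $c_1>0$.

The rest is Polyak's argument [14]. The stepsizes are bounded away from zero, because $\nabla g$ is Lipschitz on bounded sets. The Armijo rule then makes $g(x^k)$ decrease geometrically. It also gives $\|x^{k+1}-x^k\|^2\le g(x^k)/\beta$. Hence $\{x^k\}$ converges $R$-linearly to a zero of $g$, that is, to a point of $S$. □

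## 7. Convergence analysis: one second-order constraint

In this section we assume that
$$K=\{y\in\mathbb R^m\mid(a(y),b(y),z(y))\in L,\ \ l_1(y)\ge0,\dots,l_J(y)\ge0\}, \tag{9}$$
where $L$ is as in Example 3.3, the maps $a,b,z,l_j$ are linear, and some $y$ satisfies all the inequalities strictly. Then $\operatorname{int}(K)$ is the set where they are all strict. Polyhedral cones have this form, with $z=0$. So do the Lorentz cones and the cone of positive semidefinite matrices of order two.

We need the following facts on semialgebraic sets and maps. For the first three, see [2,5]. The fourth is Puiseux's theorem with a parameter [13].

* **(S1)** A semialgebraic subset of $\mathbb R$ contains or misses some interval $(0,\varepsilon)$. A semialgebraic function of small $r>0$ is given by a convergent Puiseux series. If it is bounded, it has a limit at $0$ and its derivative is $o(1/r)$.
* **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection. The number of connected components in a semialgebraic family is bounded.
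* **(S3)** A polynomial has finitely many critical values. A continuous semialgebraic function is a semialgebraically trivial fibration over some interval $(0,\varepsilon)$ (Hardt's theorem).
* **(S4)** Let $f(s,r)$ be semialgebraic on $I\times(0,\varepsilon)$, where $I$ is an interval. For all but finitely many $s_0\in I$, near $(s_0,0)$ either $f=0$ or $f=r^\varrho u(s,r^{1/j})$, where $\varrho\in\mathbb Q$, $j$ is a positive integer, and $u$ is analytic and nonvanishing near $(s_0,0)$.

Let $a$ be a polynomial on $\mathbb R^2$ and let $W$ be a bounded semialgebraic set. Put $\Gamma_r=W\cap\{a=r\}$. A *radial curve* is a semialgebraic map $\chi$ with $\chi(r)\in\Gamma_r$ for all small $r>0$. Let $T$ be the unit field obtained by rotating $\nabla a/\|\nabla a\|$ through a right angle, in a fixed sense, and let $\partial_T$ denote differentiation along $T$.

**Lemma 7.1.** *Suppose that $\Gamma_r$ is a simple closed curve for all small $r>0$. Let $b$ be a real-valued and $z$ a vector-valued polynomial on $\mathbb R^2$. Then there is a radial curve $\chi$ such that*
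$$\partial_Tb\le2\langle(z\circ\chi)',\partial_Tz\rangle\quad\text{at }\chi(r),\ \text{for all small }r .$$

**Proof.** Suppose not. By (S1), every radial curve then satisfies
$$\partial_Tb>2\langle(z\circ\chi)',\partial_Tz\rangle\quad\text{at }\chi(r),\ \text{for all small }r. \tag{10}$$
Fix a radial curve $\chi_0$, and put $z_0=z\circ\chi_0$ and $D(r)=\max_{\Gamma_r}\|z-z_0(r)\|$.

If $D$ vanishes near $0$, then $\partial_Tz=0$ on $\Gamma_r$. A radial curve of maximizers of $b$ on $\Gamma_r$ then violates (10). So, by (S1), $D(r)/r^\alpha$ has a finite positive limit for some rational $\alpha$. On the curves $\Gamma_r$ with $r$ small, define
$$g=\frac{z-z_0(a)}{a^\alpha},\qquad\Pi=\frac1{2a^{2\alpha}}\Big(b-2\langle z_0'(a),z\rangle-\frac\alpha a\|z-z_0(a)\|^2\Big).$$
Both maps are semialgebraic, and $g$ is bounded. For any radial curve,
$$(z\circ\chi)'=z_0'+\frac\alpha r(z\circ\chi-z_0)+r^\alpha(g\circ\chi)'.$$
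Since also $\partial_Tz=r^\alpha\partial_Tg$, inequality (10) becomes
$$\partial_T\Pi>\langle(g\circ\chi)',\partial_Tg\rangle\quad\text{at }\chi(r),\ \text{for all small }r. \tag{11}$$
We will deduce that $\Pi$ has a positive increment around the closed curve $\Gamma_r$, which is impossible.

*Step 1: $\Pi$ loses little.* For each $\varepsilon>0$ and all small $r$,
$$\partial_T\Pi\ge-\frac\varepsilon r\|\partial_Tg\|\quad\text{on }\Gamma_r. \tag{12}$$
Otherwise, (S1) and (S2) give a radial curve along which (12) fails. But $(g\circ\chi)'=o(1/r)$, so this contradicts (11).

*Step 2: $\Pi$ gains on an arc.* On $\Gamma_r$, the map $g$ vanishes at $\chi_0(r)$, and $\max\|g\|$ is bounded away from zero. Hence some coordinate, say $g_1$, takes on $\Gamma_r$ all the values in a fixed interval $I$, for all small $r$. Select semialgebraically a point $\psi(s,r)\in\Gamma_r$ with $g_1(\psi(s,r))=s$, and put $G=g\circ\psi$.

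By (S4), we may choose $s_0$ and $j$ so that, near $(s_0,0)$, the bounded maps $\psi$ and $G$ are analytic in $(s,r^{1/j})$, and $H=\partial_s(\Pi\circ\psi)$ is either zero or of the form $r^\varrho u(s,r^{1/j})$ with $u$ nonvanishing. The vector $\partial_s\psi$ is a nonzero multiple of $T$. Replacing $s$ by $-s$ if necessary, we assume that it is a positive multiple. Note that $\partial_sG$ is bounded, $\|\partial_sG\|\ge1$, and $\partial_rG=O(r^{1/j-1})$.

For a rational $\gamma\in(0,1/j)$, apply (11) to $\chi(r)=\psi(s_0+r^\gamma,r)$. This yields
$$H(s_0+r^\gamma,r)>\big\langle\gamma r^{\gamma-1}\partial_sG+\partial_rG,\ \partial_sG\big\rangle\ge\gamma r^{\gamma-1}-O(r^{1/j-1}).$$
Therefore $H$ is not zero, $u>0$, and $\varrho\le\gamma-1$. As $\gamma$ can be arbitrarily small, $\varrho\le-1$. So $\Pi$ increases by at least $c_1/r$ along an arc of $\Gamma_r$, where $c_1>0$ does not depend on $r$.

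*Step 3.* By (S2), each coordinate of $g$ has a uniformly bounded number of intervals of monotonicity on $\Gamma_r$. Since $g$ is bounded, $\oint_{\Gamma_r}\|\partial_Tg\|\le c_2$ for all small $r$. Using Step 2 on the arc and (12) on its complement,
$$0=\oint_{\Gamma_r}\partial_T\Pi\ \ge\ \frac{c_1-\varepsilon c_2}{r}.$$
This is false for small $\varepsilon$. □

**Theorem 7.2.** *Let $K$ be of the form (9), let $F:\mathbb R^2\to\mathbb R^m$ be polynomial, and suppose that the level set of $x^0$ is bounded. Then a $K$-monotone path joins $x^0$ to a $K$-critical point $x^*$. For every $\beta\in(0,1)$, some run of Algorithm 1 from $x^0$ stops at $x^*$ or converges to it.*

**Proof.** We may assume that $x^0$ is not $K$-critical. It suffices to find a path as in Lemma 2.2 that starts at $x^0$ and has a $K$-critical limit.

*Step 1: the steepest descent curve.* Fix a gauge. By Peano's theorem, $\dot x=v_x$ has a solution with $x(0)=x^0$. It stays in the level set of $x^0$, so it extends to all $t\ge0$. If it reaches a $K$-critical point in finite time, we are done. Otherwise $JF(x)\dot x\prec_K0$ for all $t$.

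For $w\in C$ we have $\frac d{dt}\langle w,F(x)\rangle\le-\frac12\|\dot x\|^2$, so $\int_0^\infty\|\dot x\|^2<\infty$. Since $\dot x$ is uniformly continuous, it tends to zero. Hence all accumulation points of the solution are $K$-critical, and we are done if it converges. Assume that it does not.

The values $F(x(t))$ are bounded and $K$-decreasing, so they have a limit, which we may take to be $0$. From now on, $a,b,z,l_j$ denote the compositions of the maps in (9) with $F$. Along the solution, $a$ decreases to zero with nonzero derivative. We reparametrize by $r=a$ and write $x(r)$. Thus
$$JF(x(r))x'(r)\in\operatorname{int}(K),\qquad l_j(x(r))>0 .$$

Let $B$ be a closed disc whose interior contains the level set. For small $\varepsilon$, let $W$ be the component of $B\cap\{0<a<\varepsilon\}$ that contains $x(r)$ for $r<\varepsilon$. By (S3), $\nabla a\neq0$ on $W$, and $W$ is semialgebraically homeomorphic, over $(0,\varepsilon)$, to $\Gamma\times(0,\varepsilon)$. Here $\Gamma$ is a point, a segment or a circle. Let $\theta$ be the resulting coordinate on $\Gamma$, increasing in the direction of $T$.

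*Step 2: good and bad curves.* Call a radial curve $\chi$ *good* if $JF(\chi)\chi'\in\operatorname{int}(K)$ for all small $r$, and *bad* otherwise. By (S1), a bad curve fails this condition for all small $r$. Say that $x$ *meets* $\chi$ if $x(r)=\chi(r)$ for arbitrarily small $r$.

If $x$ meets a good curve $\chi$, follow $x$ to a late meeting point and then follow $\chi$ as $r\downarrow0$. The limit of $\chi$ is an accumulation point of $x$, so it is $K$-critical, and the proof is finished. Suppose therefore, for a contradiction, that $x$ meets only bad curves.

For a bad curve $\chi$ and small $r$, the set
$$I_\chi(r)=\{\tau\in\mathbb R\mid JF(\chi(r))(\chi'(r)+\tau T)\in\operatorname{int}(K)\}$$
is an interval that does not contain $0$. At a meeting point, $x'=\chi'+\tau T$ with $\tau\in I_\chi(r)$. By (S1), if $x$ meets $\chi$, then $I_\chi(r)$ is nonempty and lies on one fixed side of $0$ for all small $r$. So all late meetings of $x$ with $\chi$ are transversal crossings in one direction.

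*Step 3: the curve spirals.* As $x(r)$ does not converge, it intersects some line parallel to a coordinate axis for arbitrarily small $r$. On this line $a$ is a nonconstant polynomial, and the intersection points accumulate at one of its zeros. A segment ending at that zero is therefore a radial curve $\chi_0$ which $x$ meets.

The difference $\theta(x(r))-\theta(\chi_0(r))$ is continuous. If $\Gamma$ were a point or a segment, it could not cross zero infinitely often in one direction only. So $\Gamma$ is a circle, and a continuous lift of $\theta(x(r))$ tends to $+\infty$ or $-\infty$ as $r\to0$.

Along any radial curve, $\theta$ has a limit, by (S1). Consequently $x$ meets every radial curve, and it crosses all of them in the same direction. After reversing $T$ if necessary, every radial curve $\chi$ is bad and satisfies
$$\emptyset\ne I_\chi(r)\subset(0,\infty)\quad\text{for all small }r .$$

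*Step 4: the contradiction.* Let $\chi$ be any radial curve. Each function $l_j\circ\chi$ is positive at the meeting points and tends to zero. By (S1), its derivative is positive for small $r$. Also $(a\circ\chi)'=1$. So $\chi$ can be bad only because
$$(b\circ\chi)'\le\|(z\circ\chi)'\|^2 .$$
On the other hand, any $\tau\in I_\chi(r)$ is positive and satisfies
$$(b\circ\chi)'+\tau\,\partial_Tb>\|(z\circ\chi)'+\tau\,\partial_Tz\|^2 .$$
Subtracting and dividing by $\tau$, we obtain $\partial_Tb>2\langle(z\circ\chi)',\partial_Tz\rangle$ for all small $r$. This holds for every radial curve, contrary to Lemma 7.1. □

Recall that a symmetric cone is one that is homogeneous and self-dual for some inner product. Up to a linear isomorphism, it is a product of half-lines, Lorentz cones of dimension at least three, and Hermitian positive semidefinite cones of order at least three [6, Chapter V].

**Corollary 7.3.** *For a symmetric cone $K\subset\mathbb R^m$, the following statements are equivalent.*

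(i) *$K$ is isomorphic to a product of half-lines and at most one Lorentz cone.*

(ii) *For every polynomial $F:\mathbb R^2\to\mathbb R^m$ and every $x^0$ with bounded level set, some run of Algorithm 1 from $x^0$ stops at, or converges to, a $K$-critical point.*

(iii) *For every such $F$ and $x^0$, a $K$-monotone path joins $x^0$ to a $K$-critical point.*

**Proof.** Under (i), $K$ has the form (9), so Theorem 7.2 gives (ii) and (iii). If (i) fails, $K$ has a Hermitian factor of order at least three or two Lorentz factors. By Examples 3.2 and 3.3, it is doubly curved. Proposition 4.1 and Theorem 5.2 then show that (ii) and (iii) both fail. □

## 8. Final remarks

For doubly curved cones, the requirement that $F$ decrease at every step can by itself prevent convergence. This happens for a polynomial objective that has ideal minimizers and whose interior scalarizations are solved at a linear rate near them. The objective is necessarily not $K$-convex: for $K$-convex objectives with bounded level sets, the exact steepest descent method converges [8, Theorem 6.3].

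Theorem 5.2 identifies what a convergent method must give up on such problems. It has to accept some steps that do not decrease $F$ in the order of $K$, as the weighting method does, or some steps that are not along $K$-descent directions.

Theorem 7.2 is an existence result, and it does not provide a rule for choosing the directions. Its proof uses both the topology of the plane and the quadratic form of the constraint. We do not know whether it holds for Lorentz cones when $n\ge3$. We also leave open the cones that are neither doubly curved nor of the form (9), such as the exponential cone.
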